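# Simulated annealing with hit-and-run: a cubic lower bound for runs with well-conditioned covariance estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds for the simulated annealing algorithm of Kalai and Vempala, in the form analyzed by Badenbroek and de Klerk. It has $m$ phases, and each phase re-estimates a covariance matrix from $N$ hit-and-run walks of length $\ell$. Our instance is to minimize the sum of the coordinates over $[0,1]^n$, where every Boltzmann covariance is a multiple of the identity. The initial covariance is exact. The temperature schedule is any deterministic one that stays within a polylogarithmic factor of, or above, the temperature used for constant relative accuracy. If $N>n$ and $\ell\min\{m,N/n\}^2\le n^2/\operatorname{polylog}n$, then with high probability the iterates stay far from optimal until the run ends or the estimate becomes ill-conditioned. Hence a successful run whose estimates have bounded condition number needs $\Omega^*(n^3)$ steps, and $\Omega^*(n^{3.5})$ steps if $m\ge\sqrt n$ and $N=O^*(n)$. We also show that the entropic barrier of every convex body has complexity parameter at least $(n+1)/2$, with equality for the Euclidean ball.

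**Keywords:** Simulated annealing, hit-and-run sampling, lower bounds, covariance estimation, entropic barrier

## 1 Introduction

Suppose that a convex body $K\subset\mathbb R^n$ can only be accessed through membership queries, and that for a unit vector $c$ we wish to solve
$$\min_{x\in K}\ \langle c,x\rangle. \tag{1}$$
The annealing algorithm of Kalai and Vempala [8] does this in $m$ phases. Each phase runs $N$ hit-and-run walks of length $\ell$, and the empirical covariance of their end points supplies the directions for the next phase. Their bound on the cost $mN\ell$ is $O^*(n^{4.5})$, where $O^*$ and $\Omega^*$ hide polylogarithmic factors.

Abernethy and Hazan [1] tied the cooling rate to the complexity parameter $\vartheta$ of the entropic barrier of Bubeck and Eldan [5]. Badenbroek and de Klerk [3] gave a detailed analysis for such schedules, with a bound of $O^*(n^{8.5})$. In their experiments, affordable values of $N$ and $\ell$ left the algorithm far from the optimum.

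Each of the three factors has been studied separately. Kalai and Vempala showed that about $\sqrt n$ phases can be necessary if consecutive distributions must overlap. Lovász and Vempala [11] showed that hit-and-run with fixed isotropic directions can need order $n^2$ steps to mix. For uniform distributions on isotropic bodies, $O^*(n^2)$ steps suffice from a warm start [6, 9]. A covariance estimate needs more than $n$ samples, and $O(n)$ independent samples suffice [2]; see [10] for Markov chain samples.

These lower bounds cannot simply be multiplied. The walks need not mix within a phase, since progress accumulates over the phases. Moreover, the directions adapt to the current point, so the process is not a stationary chain. We are not aware of an earlier lower bound that takes the covariance update into account. Vihola [14] studies a related collapse question for the adaptive Metropolis algorithm, which averages over its whole history.

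### 1.1 Algorithm Statement

**Definition 1.** The *Boltzmann distribution* with parameter $\theta$ has density proportional to $e^{\langle\theta,x\rangle}$ on $K$, and $\Sigma(\theta)$ is its covariance. A *hit-and-run step* from $x$ with matrix $S$ draws $D\sim\mathcal N(0,S)$ and moves to $x+tD$. Here $t$ has density proportional to $e^{t\langle\theta,D\rangle}$ on $\{t:x+tD\in K\}$.

**Algorithm 1** ([3, Algorithm 2], with general temperatures $T_1,\dots,T_m$).

1. Draw $X_0$ uniformly from $K$, and take an estimate $\widehat\Sigma_0$ of $\Sigma(0)$.
2. For $k=1,\dots,m$:
   - Run $N+1$ independent walks of $\ell$ steps from $X_{k-1}$, with parameter $\theta_k=-c/T_k$ and matrix $\widehat\Sigma_{k-1}$.
   - Let $X_k$ be the end point of the first walk.
   - Let $\widehat\Sigma_k$ be the empirical covariance of the other $N$ end points.
3. Return $X_m$.

The schedule in [3] starts at the radius $T_0=R$ of a ball containing $K$, and sets
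$$T_k=\Big(1-\frac1{\alpha\sqrt\vartheta}\Big)T_{k-1},\qquad \alpha>1+\frac1{\sqrt\vartheta},\qquad \vartheta=\sup_\theta\,\langle\theta,\Sigma(\theta)\theta\rangle. \tag{2}$$
The analysis there maintains the invariant
$$\tfrac12\widehat\Sigma_k\preceq\Sigma(\theta_k)\preceq2\widehat\Sigma_k. \tag{3}$$
Rescaling $\widehat\Sigma_k$ does not affect the walks, so (3) asks for more than is needed. We will only ask that $\widehat\Sigma_k$ has roughly the right shape.

Our instance, for a parameter $\beta\ge1$, is
$$K=[0,1]^n,\qquad c=\mathbf 1/\sqrt n,\qquad \widehat\Sigma_0=\Sigma(0),\qquad T_k\ge\frac1{\beta\sqrt n}\ \text{ deterministic}. \tag{4}$$
The objective ranges over $[0,\sqrt n]$. For constant relative accuracy, the schedule of [3] has $\beta=O(1)$. Every $\Sigma(\theta_k)$ is a multiple of the identity, so the error in shape is the condition number $\operatorname{cond}(\widehat\Sigma_k)$.

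### 1.2 Outline of this paper

Our main result is Theorem 7 and its Corollary 8. On instance (4), suppose that Algorithm 1 has probability more than $1/n$ of both reaching objective value $\sqrt n/4$ and keeping all condition numbers at most $\kappa$. Then
$$mN\ell\ \ge\ \frac{n^3}{(\kappa\beta\ln n)^{C}}\,\max\Big\{\frac{mn}N,\ \frac N{mn}\Big\}$$
for an absolute constant $C$. We make no claim about a run after its estimate has become ill-conditioned.

The proof compares two time scales. Section 2 describes the drift of one step. Section 3 shows that the walks barely move for about $n/\sqrt\ell$ phases, however well-conditioned matrices are chosen. Section 4 shows that sampling noise destroys the estimate within about $N/n$ phases if many coordinates never meet the boundary. Section 5 combines the two statements.

Appendix A settles two questions from [3] for general convex bodies: $\vartheta\ge(n+1)/2$ always holds, and the ball attains this value.

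## 2 Preliminaries on a single hit-and-run step

Fix $\kappa\ge2$ and $\beta\ge1$, and put $L=\ln n$ and $P=\kappa\beta L$. Throughout, $n$ exceeds an absolute constant and $P\le n$. The letters $C,c_0$ denote positive absolute constants that may change from line to line. We write $a\lesssim b$ for $a\le P^Cb$.

An event is *negligible* if its probability given the past is at most $n^{-50}$. For example, it is negligible for a centered normal variable to exceed $h=11\sqrt L$ standard deviations in absolute value.

For $J\subseteq\{1,\dots,n\}$ with $|J|\ge\sqrt n$, let
$$K_J=\{x\in\mathbb R^n:0\le x_j\le1\text{ for all }j\in J\}.$$
Its chords in Gaussian directions are almost surely bounded, so hit-and-run steps are defined on $K_J$. A step from an interior point $x$ is *admissible* if $I\preceq S\preceq\kappa I$ and $\theta=-\beta'\mathbf 1$ with $0\le\beta'\le\beta$. Let $[-t_-,t_+]$ be the range of $t$, and put
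$$v=\mathbb E[t^2]+n^{-10},\qquad g=\mathbb E[tD].$$

Write $D=D'+\zeta$, with $D'\sim\mathcal N(0,S-I)$ and $\zeta\sim\mathcal N(0,I)$ independent. We use three elementary facts.

- **(F1)** We have $|t|\le1/\max_{j\in J}|D_j|$ and $\mathbb P\{\max_{j\in J}|D_j|\le s\}\le(0.8s)^{|J|}$. So $\mathbb E[t^8]\le C$, and $|t|>1$ is negligible. By Hölder's inequality, for a unit vector $z$, a negligible event contributes at most $n^{-20}$ to the expectations of $t^2$, $|t\langle z,D\rangle|$ and $t^2\langle z,D\rangle^2$.
- **(F2)** In any fixed set of at least $\sqrt n$ coordinates, at least half satisfy $|D_j|\ge1/2$, outside a negligible event. Indeed, given $D'$, these events are independent and each has probability at least $0.6$.
- **(F3)** By Cauchy–Schwarz, $\langle g,S^{-1}g\rangle\le v$. Hence $\|g\|^2\le\kappa v$.

The next lemma says that the drift behaves like a reflection from a few facets, up to a small error.

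**Lemma 2.** *For an admissible step, $g=Sb+\eta$, where*

1. *$\langle b,x-y\rangle\lesssim v$ for all $y\in K_J$;*
2. *$\|b\|_1\lesssim\sqrt v$;*
3. *$\|\eta\|\lesssim\sqrt n\,v$.*

*Proof.* Let $\delta=(\beta h\sqrt{\kappa n})^{-1}$ and $u(D)=\min\{t_+(D),\delta\}$. Define
$$b=\mathbb E[u(D)S^{-1}D],\qquad \mu=\tfrac12\big(u(D)-u(-D)\big).$$
By symmetry, $Sb=\mathbb E[\mu D]$. So $\eta=\mathbb E[(\bar t-\mu)D]$, where $\bar t=\mathbb E[t\mid D]$.

Outside a negligible event, $\lambda=\langle\theta,D\rangle$ satisfies $|\lambda|\le1/\delta$. Fix such a $D$, and put $a=\max\{u(D),u(-D)\}$ and $w=\mathbb E[t^2\mid D]$. The density of $t$ varies by at most a factor $e$ on an interval of length $a$ with end point $0$. It is therefore at most $C/a$ on $[-a,a]$, which gives $w\ge c_0a^2$. In particular,
$$\mathbb E[u^2]\le Cv. \tag{5}$$

If $t_+,t_-\le\delta$, then $\mu$ is the midpoint of the range of $t$. The derivative of $\bar t$ in $\lambda$ is a variance, so $|\bar t-\mu|\le|\lambda|a^2\le Cw/\delta$. Otherwise $a=\delta$, and $|\bar t-\mu|\le\sqrt w+\delta\le Cw/\delta$ again. By (F1), every unit vector $z$ satisfies
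$$|\langle z,\eta\rangle|\le C\sqrt\kappa\,h\,v/\delta\lesssim\sqrt n\,v.$$
This proves the third claim.

The function $u$ is Lipschitz, so Gaussian integration by parts gives $b=\mathbb E[\nabla u]$. Almost everywhere, either $\nabla u=0$, or the ray ends at a single facet and $\nabla u=-u^2\nu/s$. Here $\nu$ is the outer unit normal of that facet and $s$ is its distance from $x$. Since $\langle\nu,y-x\rangle\le s$ for $y\in K_J$, we get $\langle b,x-y\rangle\le\mathbb E[u^2]$. The first claim follows from (5).

For the second claim, note that $\mathbb E[\zeta\mid D]=S^{-1}D$. Hence
$$b=\int_0^\delta\mathbb E\big[\zeta\,\mathbb 1\{x+\rho D\in K_J\}\big]\,d\rho.$$
Given $D'$, the event in this formula confines each $\zeta_j$ to an interval $E_j$, of probability $p_j$ say. We claim that
$$|\mathbb E[\zeta_j\mid\zeta_j\in E_j]|\le2h\ln(1/p_j)+n^{-50}.$$
For $p_j<1/2$, use the standard bound $\sqrt{2\ln(1/p_j)}$. For $p_j\ge1/2$, use that $\zeta_j$ is centered:
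$$|\mathbb E[\zeta_j;\zeta_j\in E_j]|=|\mathbb E[\zeta_j;\zeta_j\notin E_j]|\le h(1-p_j)+\mathbb E[|\zeta_j|;|\zeta_j|>h].$$
Put $p=\prod_jp_j$. Given $D'$, the integrand has $\ell_1$-norm at most
$$2hp\ln(1/p)+n^{-49}\le60hLp+n^{-20}.$$
Since $\int_0^\delta\mathbb E[p]\,d\rho=\mathbb E[u]$, we obtain $\|b\|_1\lesssim\mathbb E[u]+n^{-20}\lesssim\sqrt v$. ∎

## 3 Confinement of short walks

An *admissible path* $x_0,x_1,\dots$ in $K_J$ consists of at most $H$ blocks of $\ell$ admissible steps. The matrix $S$ is constant within a block. It may depend in any way on the past, including outside randomness revealed between blocks. We assume $H^2\ell\le n^2$.

Step $s$ goes from $x_s$ to $x_{s+1}$. Put $\xi_s=t_sD_s-g_s$ and
$$F_s=\sum_{i<s}\xi_i,\qquad A_s=\sum_{i<s}g_i,\qquad \Gamma_s=\sum_{i<s}(t_i^2+v_i).$$
Then $x_s=x_0+F_s+A_s$, where $F$ is a martingale and $\Gamma$ serves as its clock.

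**Lemma 3.** *Fix $s_0$ and predictable vectors $z_i$ with $\|z_i\|\le1$. With probability at least $1-n^{-15}$, for all $s\ge s_0$,*
$$\Big|\sum_{i=s_0}^{s-1}\langle z_i,\xi_i\rangle\Big|\lesssim\sqrt{\Gamma_s-\Gamma_{s_0}}.$$

*Proof.* We use the self-normalization of Bercu and Touati [4]. Let $y_i=\langle z_i,\xi_i\rangle$, and let $\mathbb E_i$ denote expectation given the past. Since $e^{y-y^2/2}\le1+y+y^2/2$ for all real $y$, the process
$$\exp\Big(\omega\sum y_i-\frac{\omega^2}2\sum\big(y_i^2+\mathbb E_i[y_i^2]\big)\Big)$$
is a supermartingale for each real $\omega$. The probability that it ever exceeds $n^{20}$ is at most $n^{-20}$. Take a union bound over $\omega=\pm2^j$ with $|j|\le10L$.

Outside negligible events, (F1) and (F3) give $y_i^2+\mathbb E_i[y_i^2]\lesssim t_i^2+v_i$. They also show that $\gamma=\Gamma_s-\Gamma_{s_0}$ lies in $[n^{-10},Cn^2]$ for $s>s_0$. Thus $|\sum y_i|\lesssim|\omega|\gamma+1/|\omega|$ for all the chosen $\omega$. Take $|\omega|$ within a factor $2$ of $\gamma^{-1/2}$. ∎

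The triangle inequality only bounds the drift of a block with clock $\gamma$ by about $\sqrt{\ell\gamma}$. Convexity gives much more. The argument is a discrete form of Tanaka's energy estimate for reflected paths [13].

**Lemma 4.** *With probability at least $1-n^{-12}$, for all $s$,*
$$\|F_s\|_\infty\lesssim\sqrt{\Gamma_s},\qquad \|A_s\|\lesssim(H^2\ell)^{1/4}\sqrt{\Gamma_s}+\sqrt n\,\Gamma_s.$$

*Proof.* Apply Lemma 3 to every coordinate vector, from the start of every block. This gives the first bound.

Consider an initial part of a block, starting at $s_0$, with matrix $S$ and clock increment $\gamma$. Write $A_i'=A_i-A_{s_0}$, $F_i'=F_i-F_{s_0}$ and $\|y\|_*^2=\langle y,S^{-1}y\rangle$. Let $a$ be the maximum of $\|A_i'\|_*$ on this part. Since $A_i'=x_i-x_{s_0}-F_i'$, Lemma 2 and (F3) give
$$\begin{aligned}\|A'_{i+1}\|_*^2-\|A'_i\|_*^2&=2\langle b_i,x_i-x_{s_0}\rangle-2\langle b_i,F_i'\rangle+2\langle\eta_i,S^{-1}A_i'\rangle+\|g_i\|_*^2\\&\lesssim v_i+\sqrt{v_i\gamma}+a\sqrt n\,v_i.\end{aligned}$$
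Summing, and using $\sum\sqrt{v_i}\le\sqrt{\ell\gamma}$, we find $a^2\lesssim\gamma\sqrt\ell+a\sqrt n\,\gamma$. Therefore
$$a\lesssim\ell^{1/4}\sqrt\gamma+\sqrt n\,\gamma.$$
Finally, use $\|y\|\le\sqrt\kappa\|y\|_*$, add over the at most $H$ blocks, and apply Cauchy–Schwarz. ∎

It remains to bound the clock. If it became large, the martingale would carry many coordinates below zero, and the drift would be too small to bring them back.

**Theorem 5.** *There is an absolute constant $C_1$ for which the following holds with $r=P^{-C_1}$. Suppose that $H^2\ell\le n^2r^8$, and that at least $nr/2$ indices $j\in J$ satisfy $x_{0,j}\le r$. Then, with probability at least $1-n^{-8}$, for all $s$ along the admissible path:*

1. *$\|x_s-x_0\|\le\sqrt n/L$;*
2. *the whole chord used in step $s$ lies within $\ell_\infty$-distance $1/L$ of $x_s$.*

*Proof.* Let $\mathcal I=\{j\in J:x_{0,j}\le r\}$ and $q=|\mathcal I|$. The hypothesis implies $r\ge n^{-1/4}$, so $q\ge n^{3/4}/2$ and $q\ge P^{3C_1}/2$. The constants hidden in $\lesssim$ will not depend on $C_1$. We may thus take $q$ larger than any of the powers of $P$ that occur.

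Put $\varphi(y)=\sqrt{y^2+r^2}$ and $\psi(F)=\sum_{j\in\mathcal I}\varphi(F_j)$. Call time $s$ *regular* if
$$\sum_{j\in\mathcal I}x_{s,j}\le3rq\qquad\text{and}\qquad\sum_{j\in\mathcal I}|F_{s,j}|\le5rq. \tag{6}$$
This property is determined before step $s$.

*Step 1: a step from a regular time.* At least $q/2$ indices in $\mathcal I$ have $x_{s,j}\le6r$. Let $q'$ be their number. Outside a negligible event, sums over these indices satisfy
$$\sum|D_j|\ge q'/4,\qquad\Big|\sum D_j\Big|\le h\sqrt{\kappa q'}\le q'/8,$$
where the first inequality is (F2). So one of these $D_j$ is at most $-1/16$, and another is at least $1/16$. Together with (F1), this gives
$$t_+,t_-\le96r,\qquad v_s\le Cr^2. \tag{7}$$

Next, let $B_s=\psi(F_{s+1})-\psi(F_s)-\langle\nabla\psi(F_s),\xi_s\rangle$. By convexity, each coordinate contributes a nonnegative amount to $B_s$. Since $\varphi''\ge c_0/r$ on $[-11r,11r]$, a coordinate with $|F_{s,j}|\le10r$ contributes at least $(c_0/r)\min\{\xi_{s,j}^2,r^2\}$.

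There are at least $q/2$ such coordinates. Outside a negligible event, at least $q/4$ of them have $|D_j|\ge1/2$. For these, (7) gives $\min\{\xi_{s,j}^2,r^2\}\ge(t_s/96)^2-g_{s,j}^2$. By (F3),
$$rB_s\ge c_0qt_s^2-C\kappa v_s. \tag{8}$$

*Step 2: a good event.* Let $y_s=\min\{1,(t_s/(96r))^2\}$. The process $\exp\big(\sum(\frac12\mathbb E_i[y_i]-y_i)\big)$ is a supermartingale. So, with probability at least $1-n^{-10}$,
$$\sum_{i<s}\mathbb E_i[y_i]\le2\sum_{i<s}y_i+20L\qquad\text{for all }s. \tag{9}$$
We work on the event that all of the following hold:

- inequality (9) and the conclusion of Lemma 4;
- the conclusion of Lemma 3 with $s_0=0$, for $z_i=\mathbf 1_{\mathcal I}/\sqrt q$ and for $z_i=\nabla\psi(F_i)/\sqrt q$;
- inequalities (7) and (8) at all regular times;
- $\|D_s\|_\infty\le h\sqrt\kappa$ at all times.

This event has probability at least $1-n^{-8}$.

*Step 3: induction.* We show that $\Gamma_s\le r^2L^2$ for all $s$. Assume this up to time $s$. Lemma 4 and $(H^2\ell)^{1/4}\le\sqrt n\,r^2$ give
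$$\|A_s\|\lesssim\sqrt n\,r^2\le\sqrt{2r}\cdot r\sqrt q.$$
For $C_1$ large enough, this means $\|A_s\|\le r\sqrt q$. The two sums
$$\sum_{j\in\mathcal I}F_{s,j}\qquad\text{and}\qquad\sum_{i<s}\langle\nabla\psi(F_i),\xi_i\rangle$$
have absolute value $\lesssim r\sqrt q$, and hence at most $rq$.

The first inequality in (6) now follows from $x_s=x_0+F_s+A_s$. For the second, $x_{s,j}\ge0$ implies $F_{s,j}\ge-r-|A_{s,j}|$ for $j\in\mathcal I$. Thus
$$\sum_{j\in\mathcal I}|F_{s,j}|\le\sum_{j\in\mathcal I}F_{s,j}+2rq+2\sqrt q\,\|A_s\|\le5rq.$$
So $s$ is regular, as are all earlier times.

Since $\psi(F_s)\le6rq$ and $\psi(0)=rq$, we have $\sum_{i<s}B_i\le6rq$. By (8),
$$\sum_{i<s}t_i^2\le Cr^2+C\kappa\Gamma_s/q\le Cr^2.$$
At regular times, Step 1 and (F1) give $v_i\le(96r)^2\mathbb E_i[y_i]+2n^{-10}$. Hence (9) yields $\sum_{i<s}v_i\le Cr^2L$. Adding step $s$ by means of (7), we obtain $\Gamma_{s+1}\le Cr^2L\le r^2L^2$. This completes the induction.

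Lemma 4 now gives $\|x_s-x_0\|\lesssim r\sqrt n$. By (7), each chord lies within $\ell_\infty$-distance $96rh\sqrt\kappa$ of $x_s$. Both claims follow for $C_1$ large enough. ∎

## 4 Degeneration of the covariance estimate

We now run Algorithm 1 on $K_J$, so that the coordinates outside $J$ are unconstrained. Part of the covariance update then becomes a product of independent random matrices.

The separation of the singular values of Gaussian matrix products is classical; see Newman [12]. In our setting the walks carry different random weights, over which we have no control. The following argument works for all weights.

**Theorem 6.** *Let $N>n$, and let $J$ be nonempty with $n-|J|=2d+1$ and $d\ge n/6$. Run Algorithm 1 on $K_J$ from an interior point, with $\widehat\Sigma_0\succ0$ and deterministic parameters $\theta_k$ parallel to $\mathbf 1$. Put*
$$m_*=\lceil450\,(N/n)\ln\kappa\,\ln n\rceil.$$
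*Then, for every $\ell\ge1$, with probability at least $1-n^{-2}$ there is a $k\le m_*$ with $\operatorname{cond}(\widehat\Sigma_k)>\kappa$.*

*Proof.* The end point of a walk lies in any given hyperplane with probability zero. Since $N>n$, all $\widehat\Sigma_k$ are almost surely nonsingular. Let
$$U=\{z:\ z_j=0\text{ for }j\in J,\ \langle\mathbf 1,z\rangle=0\},\qquad\dim U=2d,$$
and let $\pi$ be the orthogonal projection onto $U^\perp$.

The law of a step size $t$ depends only on $\pi x$ and $\pi D$. The law of $\pi D$ depends only on $\pi\widehat\Sigma_{k-1}\pi$, which is computed from projected end points. Hence the projected points, projected directions and step sizes evolve on their own. We call them the *active history*, and condition on all of it.

Let $R_k$ be the Schur complement of the $U^\perp$-block of $\widehat\Sigma_k$. Its inverse is the compression of $\widehat\Sigma_k^{-1}$ to $U$, so $\operatorname{cond}(R_k)\le\operatorname{cond}(\widehat\Sigma_k)$.

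In phase $k$, use an orthonormal basis of $U$ in which $R_{k-1}$ is diagonal with decreasing entries. The $U$-component of each direction is a linear function of $\pi D$ plus an independent $\mathcal N(0,R_{k-1})$ vector. Therefore the $U$-component of the $i$th sample is an affine function of its projection, the same function for all $i$, plus
$$\sqrt{\tau_i}\,R_{k-1}^{1/2}G_i.$$
Here $\tau_i$ is the sum of the squared step sizes of that walk. The $G_i$ are standard normal vectors, independent of each other, of earlier phases and of the active history.

Let $G$ have rows $G_1,\dots,G_N$. Let $\Pi$ be the orthogonal projection in $\mathbb R^N$ whose kernel is spanned by $\mathbf 1$ and the coordinate columns of the projected samples. The Schur complement of an empirical covariance is the covariance of the least-squares residuals. Thus
$$R_k=R_{k-1}^{1/2}V^\top VR_{k-1}^{1/2},\qquad V=N^{-1/2}\,\Pi\operatorname{Diag}(\sqrt{\tau_i})\,G.$$
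Split $V=(V_1\ V_2)$ into two $N\times d$ blocks. Given the active history, these blocks are independent and identically distributed, and they are independent of earlier phases.

For a positive definite $R$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_{2d}$, define
$$\Phi(R)=2\sum_{i\le d}\ln\lambda_i-\ln\det R.$$
Then $0\le\Phi(R)\le d\ln\operatorname{cond}(R)$. By interlacing, the product of the $d$ largest eigenvalues of $R_k$ is at least its leading $d\times d$ minor. Hence
$$\Phi(R_k)-\Phi(R_{k-1})\ge2\ln\det(V_1^\top V_1)-\ln\det(V^\top V).$$

Let $Q_1,Q_2$ be the orthogonal projections onto the column spaces of $V_1,V_2$, and let $\rho_1,\dots,\rho_d$ be the cosines of their principal angles. Then
$$\det(V^\top V)=\det(V_1^\top V_1)\det(V_2^\top V_2)\prod_i(1-\rho_i^2),\qquad\sum_i\rho_i^2=\operatorname{tr}(Q_1Q_2).$$
Consequently,
$$\Phi(R_k)-\Phi(R_{k-1})\ge Z_k+W_k,\qquad Z_k=\ln\frac{\det(V_1^\top V_1)}{\det(V_2^\top V_2)},\quad W_k=\operatorname{tr}(Q_1Q_2). \tag{10}$$

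The pairs $(Z_k,W_k)$ are independent. Exchanging $V_1$ and $V_2$ shows that $(-Z_k,W_k)$ has the same law as $(Z_k,W_k)$. Moreover, $0\le W_k\le d$, and
$$\mathbb E[W_k]=\operatorname{tr}\big((\mathbb E[Q_1])^2\big)\ge\frac{(\operatorname{tr}\mathbb E[Q_1])^2}N=\frac{d^2}N.$$

Consider a group of $\lceil8N\ln\kappa/d\rceil$ consecutive phases. Over this group, $\sum W_k$ has mean at least $8d\ln\kappa$. By Chernoff's bound, it is at least $4d\ln\kappa$ with probability at least $1/2$. Given the $W_k$, we have $\sum Z_k\ge0$ with probability at least $1/2$.

If both events occur, then (10) and $\Phi\ge0$ show that the group ends with $\operatorname{cond}(R_k)\ge\kappa^4$. The first $m_*$ phases contain $\lceil8L\rceil$ disjoint groups. The probability that all of them fail is at most $(3/4)^{8L}\le n^{-2}$. ∎

## 5 Lower bound proof for Algorithm 1

We can now return to the cube. The remaining task is to show that the facets removed in Section 4 are never met before the estimate degenerates.

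**Theorem 7.** *There are absolute constants $C$ and $n_0$ such that the following holds for $n\ge n_0$, $\kappa\ge2$, $\beta\ge1$ and $N>n$. Run Algorithm 1 on instance (4), and suppose that*
$$\ell\,\min\{m,N/n\}^2\le\frac{n^2}{(\kappa\beta\ln n)^C}. \tag{11}$$
*Let $k_*$ be the first $k$ with $\operatorname{cond}(\widehat\Sigma_k)>\kappa$, or $\infty$ if there is none. Then, with probability at least $1-1/n$:*

1. *$\langle c,X_k\rangle\ge\sqrt n/3$ for all $k\le\min\{m,k_*\}$;*
2. *if $m\ge m_*$, then $k_*\le m_*$, where $m_*$ is as in Theorem 6.*

*Proof.* Put $H=\min\{m,m_*\}$. For $C$ large enough, (11) implies $H^2\ell\le n^2r^8$, with $r$ as in Theorem 5. Except with probability $n^{-2}$, the point $X_0$ has these properties:

- $\langle c,X_0\rangle\ge0.49\sqrt n$;
- at least $nr/2$ of its coordinates are at most $r$;
- between $0.4n$ and $0.6n$ of its coordinates lie in $[1/4,3/4]$.

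Fix such an $X_0$. After rescaling the matrices, all steps in phases $k\le k_*$ are admissible. To apply Theorem 5 to a path, we continue it with $S=I$ after phase $k_*$. This does not alter its earlier part.

If $m<m_*$, apply Theorem 5 with $J=\{1,\dots,n\}$ to the path through $X_0,X_1,\dots$. It gives $\|X_k-X_0\|\le\sqrt n/L$ for $k\le\min\{m,k_*\}$, which proves the result in this case.

Now let $m\ge m_*$. Then $N/n\le H\le n$, so $N\le n^2$. Let $J$ consist of the indices with $X_{0,j}\notin[1/4,3/4]$, and one more index if needed to make $n-|J|$ odd. Run an *auxiliary* copy of the algorithm on $K_J$ from $X_0$, using the same random numbers. The two runs coincide as long as their chords coincide.

Let $k'$ be the analogue of $k_*$ for the auxiliary run. By Theorem 6, $k'\le m_*$ with probability at least $1-n^{-2}$. We show that the runs coincide through phase $\min\{k',m_*\}$.

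Every auxiliary walk, preceded by the first walks of the earlier phases, forms a path to which Theorem 5 applies. There are at most $2n^3$ such paths. So, except with probability $2n^{-5}$, every point $x$ visited in the relevant phases satisfies $\|x-X_0\|\le\sqrt n/L$, and its chord lies within $\ell_\infty$-distance $1/L$ of $x$.

Symmetry turns the Euclidean bound into a coordinate bound. Let $U$ be as in Section 4, and let $O$ be an orthogonal map that fixes $U^\perp$ pointwise. The map
$$x\mapsto X_0+O(x-X_0)$$
preserves $K_J$ and the objective. Since $\widehat\Sigma_0$ is a multiple of the identity, it preserves the law of the auxiliary run. It also leaves $k'$ and all distances to $X_0$ unchanged.

Fix a phase, a walk and a step, and let $z=x-X_0$ for the corresponding point $x$. Given $k'$ and the norms of the two components of $z$, its $U$-component is uniform on a sphere in $U$. For $j\notin J$, the $j$th coordinate of its other component is the average of $z$ outside $J$. Concentration on the sphere therefore gives
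$$|z_j|\le C\sqrt{L/n}\,\|z\|\qquad(j\notin J),$$
except with probability $n^{-10}$ for each $j$. There are at most $2n^4$ points to consider.

Thus, except with probability $O(n^{-5})$, every relevant point has $|x_j-X_{0,j}|\le C/\sqrt L$ for all $j\notin J$. These coordinates start in $[1/4,3/4]$, so they lie in $(0,1)$ along every relevant chord. Those chords are then also chords of the cube, and the two runs coincide.

It follows that $k_*=k'\le m_*$, and that $\|X_k-X_0\|\le\sqrt n/L$ for all $k\le k_*$. The exceptional probabilities sum to less than $1/n$. ∎

**Corollary 8.** *Run Algorithm 1 on instance (4), with $n$ sufficiently large and $\kappa\ge2$.*

1. *Suppose that, with probability more than $1/n$, we have $\langle c,X_m\rangle\le\sqrt n/4$ and $\operatorname{cond}(\widehat\Sigma_k)\le\kappa$ for all $k\le m$. Then*
$$mN\ell\ge\frac{n^3}{(\kappa\beta\ln n)^C}\max\Big\{\frac{mn}N,\frac N{mn}\Big\}.$$
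2. *Use schedule (2) with $R=\sqrt n/2$ and $m=\lceil(\alpha\sqrt\vartheta-\frac12)\ln(8n)+1\rceil$. This is the choice in [3, Theorem 13] for accuracy $\sqrt n/4$ and failure probability $1/2$. Then $mN\ell=\Omega^*(n^{3.5})$ in each of the following cases:*
   - *the hypothesis of part 1 holds, with $\kappa=O^*(1)$ and $N=O^*(n)$;*
   - *$N$ is arbitrary, and (3) holds for $k=1$ with probability at least $1/2$.*

*Proof.* In all cases $N>n$, since otherwise $\widehat\Sigma_1$ is singular. In part 1, Theorem 7 shows that (11) fails. Multiplying the reverse inequality by $mN/\min\{m,N/n\}^2$ gives the claim.

For part 2, put $a=\alpha\sqrt\vartheta$. Theorem 9 below gives $a-1\ge\sqrt{n/2}$, so $m\ge\sqrt n$. Also,
$$\ln(R/T_m)\le m/(a-1)\le\ln(8n)+o(1),$$
so we may take $\beta=20$. The first case now follows from part 1.

In the second case, suppose that $\ell\le n^2/L^C$ with $C$ large. Theorem 5 with $H=1$ shows that an end point $Y$ in the first phase has $\mathbb E\|Y-X_0\|^2=O(n/L^2)$. Hence $\mathbb E[\operatorname{tr}\widehat\Sigma_1]=O(n/L^2)$. But (3) requires $\operatorname{tr}\widehat\Sigma_1\ge c_0n$, which contradicts Markov's inequality. So $\ell>n^2/L^C$, and the claim follows. ∎

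For $N=O^*(n)$, even the shape of the estimate therefore requires walks of length $\Omega^*(n^2)$. This is the order of the mixing bounds for uniform distributions in [6, 9]. Here it is forced without any requirement that the walks mix.

## 6 Conclusion

On instance (4) with polylogarithmic $\beta$, no choice of schedule, sample size and walk length brings Algorithm 1 below $\Omega^*(n^3)$ steps while it succeeds and keeps its estimates well-conditioned. With the schedule and invariant of [3], the exponent $8.5$ proved there cannot be lowered below $3.5$.

Three limitations remain.

- We have not shown that a run must fail once its estimate is ill-conditioned.
- We have not proved a matching upper bound for the trade-off (11).
- The heuristic variant in [3, Algorithm 3] is not covered.

Pooling or regularizing the estimates would also escape Theorem 6. For any such rule that keeps the condition number bounded, Theorem 5 still requires $m^2\ell=\Omega^*(n^2)$ on this instance.

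## Appendix A. The smallest complexity parameter of the entropic barrier

Chewi [7] proved that $\vartheta\le n$. Badenbroek and de Klerk [3] left open whether $\vartheta<n$ ever occurs, and found numerical evidence that the ball has $\vartheta=(n+1)/2$.

**Theorem 9.** *Every convex body in $\mathbb R^n$ has $\vartheta\ge(n+1)/2$. Equality holds for the Euclidean ball.*

*Proof.* Let $x^*$ be a point of $K$ of largest norm $\rho$, and put $u=x^*/\rho$. Define
$$f(t)=\ln\int_Ke^{t\langle u,x-x^*\rangle}\,dx.$$
The slice of $K$ at depth $s$ below $x^*$ lies in an $(n-1)$-dimensional ball of radius $\sqrt{2\rho s}$. Hence
$$f(t)\le-\tfrac{n+1}2\ln t+O(1)\qquad(t\to\infty).$$
On the other hand, $f''(t)=\langle u,\Sigma(tu)u\rangle\le\vartheta/t^2$. Also $f'(t)\to0$, because the Boltzmann distribution concentrates at $x^*$. Integrating twice gives $f(t)\ge f(1)-\vartheta\ln t$ for $t\ge1$. Thus $\vartheta\ge(n+1)/2$.

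Now let $K$ be the unit ball. The case $n=1$ follows from $\vartheta\le n$, so let $n\ge2$ and $a=(n-1)/2$. Let $X$ have the Boltzmann distribution with parameter $\theta$, where $t=\|\theta\|>0$. The variable $s=1-\langle\theta,X\rangle/t$ has density proportional to $s^a(2-s)^ae^{-ts}$ on $[0,2]$.

Put $\chi(s)=as/(2-s)$, which is nonnegative and increasing. For an affine function $\phi$, integration by parts gives
$$\mathbb E\big[(a+1)\phi(s)+s\phi'(s)-(ts+\chi(s))\phi(s)\big]=0.$$
Taking $\phi=1$ gives $t\,\mathbb E[s]\le a+1$. Taking $\phi(s)=s-\mathbb E[s]$ gives
$$\mathbb E[s]=t\operatorname{Var}(s)+\operatorname{Cov}(\chi(s),s)\ge t\operatorname{Var}(s).$$
Therefore $\langle\theta,\Sigma(\theta)\theta\rangle=t^2\operatorname{Var}(s)\le a+1=(n+1)/2$. ∎

In particular, the schedule of [1], which is (2) with $\alpha=4$, never cools faster than the update $T_k=(1-1/\sqrt n)T_{k-1}$ of [8]. No admissible $\alpha$ saves more than a factor $\sqrt2+o(1)$ in the number of phases.
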